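# A Short Proof of Superlinear Convergence for the Ralph–Wright Interior-Point Method

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ralph and Wright showed that an infeasible-interior-point algorithm for monotone variational inequalities converges superlinearly under conditions that allow nonunique multipliers. We give a short, self-contained proof. Near a limit point of the iterates, the inverse of the Newton matrix is $O(1/\mu)$ and the distance to the solution set is $O(\mu)$, where $\mu$ is the complementarity measure. Taylor's formula then shows that the Newton step is $O(\mu)$. We retain the original smoothness, strict complementarity, and second-order assumptions, and the hypothesis that a limit point exists. The Slater and constant rank conditions are not needed.

## 1 Introduction

Let $\Phi:\mathbb R^N\to\mathbb R^N$ be monotone, and let $g:\mathbb R^N\to\mathbb R^P$ have convex components. Our subject is the variational inequality on $\mathcal C=\{z\mid g(z)\le0\}$, which asks for $z\in\mathcal C$ with
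$$(z'-z)^T\Phi(z)\ge0\qquad\text{for all } z'\in\mathcal C. \tag{1}$$
Put $f(z,\lambda)=\Phi(z)+Dg(z)^T\lambda$ and $w=(z,\lambda,y)$. The associated mixed nonlinear complementarity problem (NCP) is
$$F(w):=\begin{bmatrix}f(z,\lambda)\\-g(z)-y\\ \Lambda Ye\end{bmatrix}=0,\qquad(\lambda,y)\ge0, \tag{2}$$
where $\Lambda=\operatorname{diag}(\lambda)$, $Y=\operatorname{diag}(y)$, and $e=(1,\dots,1)$. We write $\mathcal S$ for the solution set of (2) and $\mu=\lambda^Ty/P$. The Jacobian of $F$ is
$$DF(w)=\begin{bmatrix}D_zf&Dg^T&0\\-Dg&0&-I\\0&Y&\Lambda\end{bmatrix},\qquad D_zf(z,\lambda)=D\Phi(z)+\sum_{i=1}^P\lambda_iD^2g_i(z). \tag{3}$$

Ralph and Wright [7, Theorem 2] proved superlinear convergence of an interior-point method for (2), assuming smoothness, strict complementarity, two second-order conditions, the Slater and constant rank qualifications, and the existence of a limit point. Their assumptions allow $DF$ to be singular on $\mathcal S$. The difficulty is to show that the Newton step $\Delta w=-DF(w)^{-1}F(w)$ is nevertheless $O(\mu)$.

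In [7], this estimate is obtained by splitting the step in two different ways, identifying one piece with the solution of a weighted least-squares problem, and proving a Hoffman-type bound for matrix families of constant rank. The same authors later removed the constant rank condition [8]. Wright [11] proved the step estimate for nonlinear programs, possibly nonconvex, under the Mangasarian–Fromovitz, strict complementarity, and second-order conditions. His analysis quotes an error bound, reduces the Newton system according to the active set, and uses the singular value decomposition of the active constraint Jacobian. Vicente and Wright [10] treat degeneracy by modifying the Newton matrix. Tseng [9] used local error bounds to prove superlinear convergence of path-following methods with nonisolated solutions.

The proof below estimates the whole step at once. For any $\bar w\in\mathcal S$,
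$$\Delta w=(\bar w-w)+DF(w)^{-1}\bigl[F(\bar w)-F(w)-DF(w)(\bar w-w)\bigr]. \tag{4}$$
If $\|\bar w-w\|=O(\mu)$, the bracket is $O(\mu^2)$. The crude bound $\|DF(w)^{-1}\|=O(1/\mu)$ is therefore enough. That bound follows from a single identity, which involves neither the solution set nor the active constraints. The distance bound follows from computing the kernel of $DF$ at the limit point. No decomposition of the step, auxiliary optimization problem, or quoted error bound is required.

Several ingredients come from earlier work. Offsetting a large inverse by a quadratic remainder is the usual argument for regularized Newton methods; see Li, Fukushima, Qi, and Yamashita [6] and Lee and Wright [5, Lemma 2.1]. Inverse bounds for regularized interior-point matrices are studied by Armand and Benoist [1]. Our observation is that, for (2), the centrality condition already gives the required bound without regularization. The scaling in Lemma 1 is standard and also appears in [7, Lemma 6]. Lemma 3 is the argument of Güler and Ye [2], as adapted in [7, Lemma 4]. Error bounds like Lemma 4 are known; see Hager and Gowda [3] and [7, Lemma 7]. The passage from the step estimate to the convergence rate condenses the one in [7].

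Section 2 recalls the algorithm. Section 3 proves the inverse bound and global convergence, and states the main theorem. Section 4 gives the remaining assumptions and the error bound. Section 5 proves the main theorem, and Section 6 comments on its statement.

### Notation and Terminology

Norms are Euclidean, and $\operatorname{dist}_{\mathcal S}(w)$ is the distance from $w$ to $\mathcal S$. A matrix $M$, symmetric or not, is positive semidefinite if $p^TMp\ge0$ for all $p$. The residuals are $r_f=-f(z,\lambda)$ and $r_g=y+g(z)$. A solution is *strictly complementary* if $\lambda+y>0$. Given a direction $\Delta w$, we put $w(\alpha)=w+\alpha\Delta w$ and write $\mu(\alpha)$, $r_f(\alpha)$, and so on for quantities evaluated there.

A positive sequence $\mu_k\to0$ has *Q-order at least* $q_0>1$ if $\mu_{k+1}/\mu_k^q\to0$ for every $q\in[1,q_0)$. A convergent sequence has *R-order at least* $q_0$ if its errors are eventually bounded by such a sequence.

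## 2 The Algorithm for Mixed NCP

The method of [7] has parameters
$$\begin{gathered}\chi,\kappa,\hat\tau\in(0,1),\qquad\bar\sigma,\bar\gamma\in(0,\tfrac12),\qquad\bar\alpha\in(0,1],\qquad0<\gamma_{\min}<\gamma_{\max}\le\tfrac12,\\ \beta_{\min}>0,\qquad\beta_{\max}=\beta_{\min}\exp(3/2),\qquad0<\rho<\min\bigl((\bar\gamma/2)^{1/\hat\tau},\,1-\kappa\bigr).\end{gathered} \tag{5}$$
For $t=0,1,\dots$, define
$$\gamma(t)=\gamma_{\min}+\bar\gamma^t(\gamma_{\max}-\gamma_{\min}),\qquad\beta(t)=\beta_{\min}\prod_{j=1}^t(1+\bar\gamma^j)\le\beta_{\max},$$
$$\Omega_t=\bigl\{w\bigm|(\lambda,y)>0,\ \ \lambda_iy_i\ge\gamma(t)\mu\ \text{ for all } i,\ \ \max(\|r_f\|,\|r_g\|)\le\beta(t)\mu\bigr\}.$$
Define $\Omega$ in the same way, with $\gamma_{\min}$ and $\beta_{\max}$ in place of $\gamma(t)$ and $\beta(t)$. Then $\Omega_0\subset\Omega_1\subset\dots\subset\Omega$, and
$$\|F(w)\|\le(2\beta_{\max}+P)\mu\qquad\text{for } w\in\Omega. \tag{6}$$
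Search directions solve
$$DF(w)\Delta w=-F(w)+\sigma\mu\,(0,0,e). \tag{7}$$

The algorithm starts from $w^0\in\Omega_0$ and $t_0=0$. Iteration $k$ proceeds from $w=w^k$ as follows.

**Fast step.** Solve (7) with $\sigma=0$, and put $\theta_k=\mu_k^{\hat\tau}/\bar\gamma^{t_k}$. If $\theta_k<1$, let $\alpha$ be the first of the numbers $(1-\theta_k)\chi^j$, $j=0,1,\dots$, for which $w(\alpha)\in\Omega_{t_k+1}$. If also $\mu(\alpha)\le\rho\mu_k$, take the step: set $w^{k+1}=w(\alpha)$ and $t_{k+1}=t_k+1$.

**Safe step.** If no fast step was taken, choose $\sigma\in[\bar\sigma,\frac12]$ and $\alpha^0\in[\bar\alpha,1]$, and solve (7). Let $\alpha$ be the first of the numbers $\alpha^0\chi^j$ for which
$$w(\alpha)\in\Omega_{t_k},\qquad\mu(\alpha)\le[1-\alpha\kappa(1-\sigma)]\mu_k. \tag{8}$$
Set $w^{k+1}=w(\alpha)$ and $t_{k+1}=t_k$.

The method stops if it lands on an exact solution; we consider only infinite runs. By construction, $w^k\in\Omega_{t_k}$, $t_k\le k$, and $\{\mu_k\}$ decreases with $\mu_k\le\rho^{t_k}\mu_0$. An index misprint in [7], which does not affect our results, is discussed in Section 6.

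## 3 Convergence

Assumptions carry the same numbers as in [7].

### 3.1 Global Convergence

**Assumption 1** *The map $\Phi$ is monotone and $C^1$. The functions $g_i$ are convex and $C^2$.*

Thus $D\Phi$ and all the $D^2g_i$ are positive semidefinite. The map $(z,\lambda)\mapsto(f(z,\lambda),-g(z))$ has a positive semidefinite Jacobian on $\mathbb R^N\times\mathbb R^P_+$, so it is monotone there.

**Assumption 2** *For all $z\in\mathbb R^N$ and $\lambda>0$, we have $p^TD_zf(z,\lambda)p>0$ whenever $p\ne0$ and $Dg(z)p=0$.*

These two assumptions already give the inverse bound.

**Lemma 1** *Let Assumptions 1 and 2 hold, and let $R\ge1$. There is a constant $C$ such that, for all $w\in\Omega$ with $\|w\|\le R$, the matrix $DF(w)$ is invertible and $\|DF(w)^{-1}\|\le C/\mu$.*

*Proof.* Take any $d=(p,u,v)$, and write $DF(w)d=h=(a,b,c)$:
$$(D_zf)p+Dg^Tu=a,\qquad-(Dg)p-v=b,\qquad y_iu_i+\lambda_iv_i=c_i. \tag{9}$$
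The first two equations give $u^Tv=p^T(D_zf)p-p^Ta-u^Tb$. Square the third, divide by $\lambda_iy_i$, sum over $i$, and substitute for $u^Tv$. The result is
$$2p^T(D_zf)p+\sum_i\Bigl(\frac{y_i}{\lambda_i}u_i^2+\frac{\lambda_i}{y_i}v_i^2\Bigr)=2p^Ta+2u^Tb+\sum_i\frac{c_i^2}{\lambda_iy_i}. \tag{10}$$

Put $\eta=\gamma_{\min}/R^2$. Since $\lambda_iy_i\ge\gamma_{\min}\mu$ and $\lambda_i,y_i\le R$, each of the numbers $1$, $\lambda_i$, $y_i/\lambda_i$, $\lambda_i/y_i$ is at least $\eta\mu$. In particular, (3) gives $p^TD_zf(z,\lambda)p\ge\eta\mu\,p^TD_zf(z,e)p\ge0$. By (10), the quadratic form
$$Q_z(d)=p^TD_zf(z,e)p+\|u\|^2+\|v\|^2+\|Dg(z)p+v\|^2,$$
whose last term equals $\|b\|^2$, therefore satisfies
$$\eta\mu\,Q_z(d)\le2\|d\|\|h\|+\frac{\|h\|^2}{\gamma_{\min}\mu}+\|h\|^2.$$

Assumption 2 with $\lambda=e$ makes $Q_z$ positive definite. By compactness, there is $m>0$ such that $Q_z(d)\ge m\|d\|^2$ whenever $\|z\|\le R$. Multiplying by $\mu$ and using $\mu\le R^2$, we obtain
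$$\eta m\,(\mu\|d\|)^2\le2(\mu\|d\|)\|h\|+(\gamma_{\min}^{-1}+R^2)\|h\|^2.$$
Hence $\mu\|d\|\le C\|h\|$, with $C$ independent of $w$ and $d$. ∎

Both line searches are controlled by the linearization error
$$E=F(w(\alpha))-F(w)-\alpha DF(w)\Delta w.$$

**Lemma 2** *Let Assumption 1 hold, let $w\in\Omega_t$ and $\alpha\in(0,1]$, and let $\Delta w$ solve (7) with $\sigma\in[0,\frac12]$. Then*
$$|\mu(\alpha)-(1-\alpha+\alpha\sigma)\mu|\le\|E\|. \tag{11}$$
*Moreover, for a constant $c_0\in(0,\frac14]$ depending only on the parameters (5):*

*(a) if $\|E\|<c_0\alpha\sigma\mu$, then $w(\alpha)\in\Omega_t$;*

*(b) if $\|E\|<c_0(1-\alpha)\bar\gamma^t\mu$, then $w(\alpha)\in\Omega_{t+1}$.*

*Proof.* By (7),
$$F(w(\alpha))=(1-\alpha)F(w)+\alpha\sigma\mu(0,0,e)+E.$$
Averaging the last block gives (11). For $s\in\{t,t+1\}$ and either residual $r$, the same equation, (11), and $\gamma(s)\le\frac12$ give
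$$\begin{aligned}\lambda_i(\alpha)y_i(\alpha)-\gamma(s)\mu(\alpha)&\ge\bigl[(1-\alpha)(\gamma(t)-\gamma(s))+\tfrac12\alpha\sigma\bigr]\mu-2\|E\|,\\ \beta(s)\mu(\alpha)-\|r(\alpha)\|&\ge\bigl[(1-\alpha)(\beta(s)-\beta(t))+\beta_{\min}\alpha\sigma\bigr]\mu-(1+\beta_{\max})\|E\|.\end{aligned}$$
Take $s=t$ in case (a) and $s=t+1$ in case (b). Both right-hand sides are then positive if
$$c_0=\min\Bigl(\tfrac12(1-\bar\gamma)(\gamma_{\max}-\gamma_{\min}),\ \frac{\bar\gamma\beta_{\min}}{1+\beta_{\max}}\Bigr).$$

It remains to check positivity. The second inequality gives $\mu(\alpha)>0$, and the first then gives $\lambda_i(\alpha)y_i(\alpha)>0$. The two factors cannot both be negative, because (7) implies
$$y_i\lambda_i(\alpha)+\lambda_iy_i(\alpha)=(2-\alpha)\lambda_iy_i+\alpha\sigma\mu>0.\qquad∎$$

**Theorem 1** *Let Assumptions 1 and 2 hold. If $\{w^k\}$ is infinite and has a limit point $\hat w$, then $\mu_k\downarrow0$ and $\hat w\in\mathcal S$.*

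*Proof.* Suppose that $\mu_k\downarrow\hat\mu>0$. Then $\mu_{k+1}/\mu_k\to1$, so eventually all steps are safe, and their lengths $\alpha_k$ tend to zero by (8). For large $k$ we have $\alpha_k<\bar\alpha$, so the value $\alpha=\alpha_k/\chi$ was tried and rejected.

Along a subsequence converging to $\hat w$, the directions are bounded by Lemma 1, so continuity of $DF$ gives $\|E\|=o(\alpha)$. Since $\mu_k\ge\hat\mu$, $\sigma\in[\bar\sigma,\frac12]$, and $\kappa<1$, Lemma 2(a) and (11) show that this $\alpha$ eventually satisfies (8), a contradiction. Thus $\mu_k\downarrow0$, and (6) gives $\hat w\in\mathcal S$. ∎

### 3.2 Superlinear Local Convergence

The main result is [7, Theorem 2], with Assumption 3 (the Slater condition) and Assumption 7 (constant rank) of that paper omitted. Assumptions 4–6 are stated in the next section.

**Theorem 2** *Let Assumptions 1, 2, 4, 5, and 6 hold, and let $\{w^k\}$ be infinite with a limit point $\hat w$. Then $\hat w\in\mathcal S$, every step from some iteration on is fast, and*

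*(i) $\mu_k\to0$ superlinearly, with Q-order at least $1+\hat\tau$;*

*(ii) $w^k\to\hat w$ superlinearly, with R-order at least $1+\hat\tau$.*

## 4 Assumptions for Superlinear Convergence

**Assumption 4** *Some solution $w^*=(z^*,\lambda^*,y^*)\in\mathcal S$ is strictly complementary.*

**Assumption 5** *Near $z^*$, the derivatives $D\Phi$ and $D^2g_1,\dots,D^2g_P$ are Lipschitz continuous.*

Let $\mathcal B=\{i\mid g_i(z^*)=0\}$, and let $\mathcal N$ be its complement. Let $A=Dg_{\mathcal B}(z^*)$ be the Jacobian of the active constraints. The multiplier set $\Lambda^*=\{\lambda\mid(z^*,\lambda,y^*)\in\mathcal S\}$ is a nonempty polyhedron in $\mathbb R^P_+$, so it has an extreme point. Every $\lambda\in\Lambda^*$ has $\lambda_{\mathcal N}=0$.

**Assumption 6** *If $\lambda^e$ is an extreme point of $\Lambda^*$ and the columns of $Z$ form a basis of $\ker A$, then $Z^TD_zf(z^*,\lambda^e)Z$ is invertible.*

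The limit point in Theorem 2 need not be $w^*$, but it inherits strict complementarity.

**Lemma 3** *Let Assumptions 1 and 4 hold. Every solution $\hat w$ in the closure of $\Omega$ is strictly complementary.*

*Proof.* For $w\in\Omega$, monotonicity of $(f,-g)$ gives
$$0\le-(z-z^*)^Tr_f+(\lambda-\lambda^*)^T(y-y^*-r_g).$$
Both residuals are $O(\mu)$ and $(\lambda^*)^Ty^*=0$. Hence there is $C>0$ such that, for all $w\in\Omega$ near $\hat w$ and all $i$,
$$(\lambda^*)^Ty+(y^*)^T\lambda\le C\gamma_{\min}\mu\le C\lambda_iy_i.$$
All terms on the left are nonnegative, so $\lambda_i^*\le C\lambda_i$ and $y_i^*\le Cy_i$. Letting $w\to\hat w$ gives $C(\hat\lambda+\hat y)\ge\lambda^*+y^*>0$. ∎

The error bound holds because $F$ vanishes along every direction in which its Jacobian at such a solution is singular.

**Lemma 4** *Let Assumptions 1, 4, and 6 hold, and let $\hat w$ be a strictly complementary solution. Then $\hat z=z^*$, and $\operatorname{dist}_{\mathcal S}(w)=O(\|F(w)\|)$ for $w$ near $\hat w$.*

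*Proof.* Suppose first that $\hat z=z^*$. Then $\hat\lambda_{\mathcal B}>0$, $\hat y_{\mathcal B}=0$, $\hat\lambda_{\mathcal N}=0$, and $\hat y_{\mathcal N}>0$. Put $H=D_zf(z^*,\hat\lambda)$, and let $(p,u,v)\in\ker DF(\hat w)$. The equations (9) with zero right-hand side, read from last to first, give
$$u_{\mathcal N}=0,\qquad v_{\mathcal B}=0,\qquad Ap=0,\qquad Hp=-A^Tu_{\mathcal B}.$$
Thus $p^THp=0$. Every summand of $H$ in (3) is positive semidefinite, and the Hessians are symmetric, so $D^2g_i(z^*)p=0$ for $i\in\mathcal B$. For an extreme point $\lambda^e$ of $\Lambda^*$, it follows that
$$Z^TD_zf(z^*,\lambda^e)p=Z^THp=-Z^TA^Tu_{\mathcal B}=0.$$
Since $p\in\ker A$, Assumption 6 gives $p=0$. Then $v=-Dg(z^*)p=0$ as well.

Only $\lambda_{\mathcal B}$ therefore varies on the affine space $\mathcal L=\hat w+\ker DF(\hat w)$. Since $F$ is affine in $\lambda$, it vanishes on $\mathcal L$. Since $\hat\lambda_{\mathcal B}>0$, the points of $\mathcal L$ near $\hat w$ belong to $\mathcal S$.

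Choose $\nu>0$ such that $\|DF(\hat w)d\|\ge2\nu\|d\|$ for all $d\perp\ker DF(\hat w)$. Take a ball about $\hat w$ on which $\|DF(\cdot)-DF(\hat w)\|\le\nu$ and in which every point of $\mathcal L$ is a solution. If $w$ lies in this ball, so does its orthogonal projection $\bar w$ onto $\mathcal L$, and
$$\|F(w)\|=\|F(w)-F(\bar w)\|\ge\|DF(\hat w)(w-\bar w)\|-\nu\|w-\bar w\|\ge\nu\|w-\bar w\|. \tag{12}$$
This is the error bound.

It remains to show that every solution has $z=z^*$. Applied with $\hat w=w^*$, (12) shows that all solutions near $w^*$ lie in $\mathcal L$, and so have $z=z^*$. The pairs $(z,\lambda)$ with $(z,\lambda,-g(z))\in\mathcal S$ are exactly the solutions of the variational inequality for $(f,-g)$ on $\mathbb R^N\times\mathbb R^P_+$. The solution set of a variational inequality with a continuous monotone map on a closed convex set is convex [4, Proposition 3.1]. A solution with $z\ne z^*$ would thus produce such solutions arbitrarily close to $w^*$, which is impossible. ∎

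## 5 Proof of the Superlinear Convergence Result

The hypotheses of Theorem 2 are in force throughout this section. By Theorem 1 and Lemma 3, $\mu_k\downarrow0$ and $\hat w$ is a strictly complementary solution. Lemma 4, Assumption 5, and (6) then provide positive constants $\delta$, $L$, and $C_1$ such that
$$DF\text{ is }L\text{-Lipschitz on }\{w\mid\|w-\hat w\|\le2\delta\}, \tag{13a}$$
$$\operatorname{dist}_{\mathcal S}(w)\le C_1\mu\quad\text{for all } w\in\Omega\text{ with }\|w-\hat w\|\le\delta. \tag{13b}$$

### 5.1 The Fast Step Estimate

**Lemma 5** *Under the hypotheses of Theorem 2, there is a constant $C_0$ such that $\Delta w=-DF(w)^{-1}F(w)$ satisfies $\|\Delta w\|\le C_0\mu$ for all $w\in\Omega$ with $\|w-\hat w\|\le\delta$.*

*Proof.* Let $\bar w$ be a point of the closed set $\mathcal S$ nearest to $w$. Then $\|\bar w-\hat w\|\le2\delta$. By (4), (13), and Lemma 1,
$$\|\Delta w\|\le C_1\mu+\frac C\mu\cdot\frac L2(C_1\mu)^2=:C_0\mu.\qquad∎$$

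### 5.2 Proof of Theorem 2

First, $\theta_k\to0$. If $\{t_k\}$ is bounded, this follows from $\mu_k\to0$. Otherwise it follows from $\theta_k\le\mu_0^{\hat\tau}(\rho^{\hat\tau}/\bar\gamma)^{t_k}\le\mu_0^{\hat\tau}2^{-t_k}$. Since $\hat\tau<1$, we can choose $K$ such that
$$2\theta_k\le\rho,\qquad C_0\mu_k\le\delta,\qquad\tfrac12LC_0^2\mu_k^2<c_0\mu_k^{1+\hat\tau}\qquad\text{for all } k\ge K.$$

Suppose that $k\ge K$ and $\|w^k-\hat w\|\le\delta$. For the first trial value $\alpha=1-\theta_k$ of the fast step, Lemma 5 and (13a) give
$$\|E\|\le\tfrac12LC_0^2\mu_k^2<c_0\mu_k^{1+\hat\tau}=c_0(1-\alpha)\bar\gamma^{t_k}\mu_k\le\tfrac14\theta_k\mu_k.$$
By Lemma 2, $w(\alpha)\in\Omega_{t_k+1}$ and $|\mu(\alpha)-\theta_k\mu_k|\le\frac14\theta_k\mu_k$. The fast step is therefore taken, and
$$\tfrac12\theta_k\mu_k\le\mu_{k+1}\le2\theta_k\mu_k\le\rho\mu_k,\qquad\|w^{k+1}-w^k\|\le C_0\mu_k. \tag{14}$$

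Now put
$$V_k=\|w^k-\hat w\|+\frac{C_0\mu_k}{1-\rho}.$$
By (14), $V_{k+1}\le V_k$ whenever $k\ge K$ and $V_k\le\delta$. A subsequence of $\{V_k\}$ tends to zero, so the whole sequence does. Hence $w^k\to\hat w$, and for all large $k$ the step is fast and (14) holds.

In particular, $\mu_{k+1}/\mu_k\le2\theta_k\to0$, so $\mu_k$ tends to zero faster than any geometric sequence. Since $t_k\le k$, we have for every $q<1+\hat\tau$ that
$$\frac{\mu_{k+1}}{\mu_k^q}\le\frac{2\mu_k^{1+\hat\tau-q}}{\bar\gamma^{k}}\to0.$$
This proves (i). Summing the steps in (14) gives $\|w^k-\hat w\|\le C_0\mu_k/(1-\rho)$ for large $k$, which proves (ii). ∎

## 6 Scope of the Result

Assumptions 4–6 were used only to establish (13). Section 5 therefore also proves the following statement.

**Corollary 1** *Let Assumptions 1 and 2 hold, and let $\{w^k\}$ be infinite with a limit point $\hat w$ at which (13) holds for some positive $\delta$, $L$, and $C_1$. Then the conclusions of Theorem 2 hold.*

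This formulation is in the spirit of Tseng [9]. We have not compared it with the full texts of [8] and [9], and claim no priority for it. The contribution here is the proof.

The order in Theorem 2(i) is exact. By (14), $\mu_{k+1}/\mu_k^{1+\hat\tau}\ge\frac12\bar\gamma^{-t_k}\to\infty$. Thus "Q-order at least $1+\hat\tau$", here and in [7], cannot be strengthened to $\mu_{k+1}=O(\mu_k^{1+\hat\tau})$.

Finally, the main loop of [7] prints the exponent $t_k$ in its update of $\gamma_{k+1}$, whereas its fast-step routine and its analysis use $t_k+1$, as we have done. Read literally, the printed update tests safe steps with $\gamma(t_k-1)$ in place of $\gamma(t_k)$ when $t_k\ge1$. Our results cover infinite runs of that version too. The iterates still lie in $\Omega_{t_k}$, so Section 5 is unchanged. In the proof of Theorem 1, all late iterates come from safe steps and satisfy the stricter test, and Lemma 2(a) holds with $\gamma(t-1)$ in place of $\gamma(t)$ by the same proof.
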